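# PRODUCTION PLANNING WITH CONVEX COSTS: HOW FAR AHEAD MUST ONE SEE, ON AVERAGE?

Claude

*Autonomous unpublished manuscript*

## PREFACE

### Nonmathematical Summary

A plant must meet the requirements for one product over $n$ periods. Within given limits it may produce early and store, or produce late and backlog. Each period's production and storage costs are convex in the quantities involved. If all the requirements were known, a cheapest schedule could be computed. We ask how much of that schedule is already determined when only $k$ periods can be foreseen.

For one particular period there is no reassuring answer. If storage is free and the first period is the cheapest, everything should be made in that period, and the right quantity depends on the most remote requirement. But the other $n-1$ decisions are then obvious. We show that such compensation always occurs. If the requirements are independent with standard deviation $\sigma$, the optimal production levels can be estimated with an expected error per period of less than $4.4\,\sigma/\sqrt{k}$, whatever the convex costs, the limits, and the number of periods. The same bound holds for an arbitrary network of plants, each of which sees the requirements fewer than $k$ links away.

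For a single plant there is also an exact result that involves no probabilities.

**Example:**

Entry $(i,j)$ of table 1 is the amount by which the forecast made in period $i$ overstates the total requirements of periods $i$ through $j$.

Table 1

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $i=1$ | 0 | 2 | 3 | 4 |
| $i=2$ | | 0 | 1 | 3 |
| $i=3$ | | | 0 | 3 |
| $i=4$ | | | | 0 |

Suppose the quantity for each period is read from the four-period schedule that is optimal for that period's forecast. To bound the total overproduction, choose non-overlapping intervals whose entries have the largest sum. Here they are periods 1–2 and 3–4, so the overproduction is at most $2+3=5$ under all convex costs. It equals 5 if production is possible only in periods 1 and 3 and nothing can be carried between periods 2 and 3.

## 1. Introduction and Summary

We study the production planning model of Veinott [12]. He proved that the optimal production levels increase with the requirements, and that the optimal cumulative production levels increase with the cumulative requirements. He pointed out that upper and lower forecasts therefore enclose the first decision in an interval, whose width shows whether better forecasts are needed.

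No fixed number of accurate forecasts makes that interval narrow for all costs. Our question is whether *many* decisions can depend heavily on remote requirements at once. We find that they cannot. Throughout, the total cost is a sum of convex functions of single variables. We do not assume discounting, stationarity, strict convexity, or bounds on marginal costs.

Our main result, theorem 1, holds when the sequence of periods is replaced by any network. Let the requirements be independent, almost surely feasible, and of average variance $\sigma^2$. Then the requirements at distance less than $k$ from a node determine its optimal production with an expected absolute error, averaged over the nodes, of at most
$$\frac{13}{3}\,\frac{\sigma}{\sqrt k}.$$
The bound does not involve the costs, the limits, or the size and shape of the network. The requirements may be discrete. The order $\sigma/\sqrt k$ is best possible already in Veinott's model, although we make no such claim for the constant. The theorem concerns information about the requirements: the estimates may use all the costs, limits, and distributions.

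Two further results apply to Veinott's model itself. Theorem 2 gives, for arbitrary successive forecasts, the exact worst case over costs and limits of the total overestimate of production, and likewise of the total underestimate. Theorem 3 gives a procedure for independent requirements that looks $k$ periods ahead. Its expected production and storage cost is no greater than that attainable with perfect foresight, provided that it may buy and sell outside an expected total of $\sigma/\sqrt k$ units per period. Ordinary replanning in every period has no comparable guarantee.

Earlier work on forecast horizons, surveyed in [2], seeks to fix the first decision. Kleindorfer and Kunreuther [6] bound that decision by monotonicity. Smith and Zhang [11] and Ghate and Smith [4] obtain explicit horizons for convex costs in terms of discounting and bounds on marginal costs. Prat et al. [7] characterize forecast horizons for energy storage and show that they need not exist. For networks, Rebeschini and Tatikonda [8] prove exponential decay of sensitivity with distance for strongly convex costs on expanders. Shin, Anitescu, and Zavala [10] prove it for general graph-structured programs under second-order and regularity conditions, at a rate that depends on conditioning. Where these results apply they say more than ours about an individual decision, but none is uniform over convex costs. We know of no earlier bound with that property.

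Lemma 2 below is a differential form of the results of [12] and is closely related to the ripple theorem of Granot and Veinott [5]. Its Laplacian calculation is of the kind used in [8]. Lemma 3 is a relative of the inequality of Bobkov and Houdré [1] for product measures, arranged so that its large coefficient multiplies only the largest partial derivative. Its proof uses Hoeffding's covariance identity and the Stein kernel weights discussed in [9].

Section 2 states the model and reduces it to the case of smooth costs. Section 3 contains theorems 1 and 2, and section 4 the planning procedure.

## 2. Formulation of the Problem

There are nodes $1,\dots,n$ and finitely many links, each joining two distinct nodes. Node $i$ has requirement $r_i$ and produces $x_i$. A link $e=(i,j)$ carries $y_e$ from $i$ to $j$. Any of these quantities may be negative. A plan $(x,y)$ must satisfy

$$x_i+\sum_{e\text{ into }i}y_e-\sum_{e\text{ out of }i}y_e=r_i\qquad(i=1,\dots,n)\tag{1}$$

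and the finite limits

$$\underline x_i\le x_i\le\bar x_i,\qquad \underline y_e\le y_e\le\bar y_e.\tag{2}$$

Its cost is

$$g(x,y)=\sum_i c_i(x_i)+\sum_e h_e(y_e),\tag{3}$$

where each $c_i$ and $h_e$ is convex and continuous between its limits. The *distance* between two nodes is the least number of links in a path joining them, directions being ignored. Veinott's model, which we call the *serial model*, has the links $(i,i+1)$. There we write $y_i$ for the inventory at the end of period $i$, with $y_0=y_n=0$.

We call $r$ *feasible* if (1) and (2) have a solution. The feasible $r$ form a compact convex set. For such $r$, let $(x(r),y(r))$ be the optimal plan, ties being broken by least Euclidean norm. When $r$ is random we put

$$\sigma_j^2=\operatorname{Var}r_j,\qquad \sigma^2=\frac1n\sum_j\sigma_j^2.$$

Call a problem *regular* if (2) is dropped and each cost function has, on the whole line, a continuous second derivative bounded below by a positive constant. Such a problem has a unique solution for every $r$.

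**Lemma 1**

*For any problem there are regular problems on the same network, with optimal production levels $x^{\epsilon,m}(r)$, such that $\lim_{\epsilon\to0}\lim_{m\to\infty}x^{\epsilon,m}(r)=x(r)$ for every feasible $r$.*

**Proof:**

For a cost function $\varphi$ with limits $a,b$, let
$$\varphi^m(t)=\min_{a\le u\le b}\,[\varphi(u)+m|t-u|].$$
These functions are convex, Lipschitz, and bounded below by $\min\varphi$. They increase to $\varphi$ on $[a,b]$ and to $\infty$ elsewhere. Let $g^m$ be the corresponding sum (3). To obtain the regular problem, smooth each $\varphi^m$ by a convolution that changes it by at most $1/m$, and add $\epsilon t^2$.

Fix a feasible $r$. Let $z^m$ be the optimal plan of the regular problem, and let $z^\epsilon$ be the unique minimizer of $g(z)+\epsilon\|z\|^2$ subject to (1) and (2). Then
$$g^m(z^m)+\epsilon\|z^m\|^2\le g(z^\epsilon)+\epsilon\|z^\epsilon\|^2+O(1/m),$$
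so the $z^m$ are bounded. A limit point $z$ satisfies $g^l(z)+\epsilon\|z\|^2\le g(z^\epsilon)+\epsilon\|z^\epsilon\|^2$ for every $l$. Letting $l\to\infty$ shows that $z$ obeys (2) and equals $z^\epsilon$.

Finally, with $z^*=(x(r),y(r))$, we have $\|z^\epsilon\|\le\|z^*\|$ and $g(z^\epsilon)\le g(z^*)+\epsilon\|z^*\|^2$. Hence $z^\epsilon\to z^*$ as $\epsilon\to0$.

## 3. The Fundamental Inequalities

Fix an integer $k\ge1$. For each $i$ let $N_i$ be a fixed set of nodes that includes all those at distance less than $k$ from $i$. We regard $r_j$, $j\in N_i$, as the requirements known when $x_i$ is chosen. In the serial model one may take $N_i=\{j:j<i+k\}$.

**Theorem 1**

*Suppose that $r_1,\dots,r_n$ are independent and that $r$ is feasible with probability one. Let $\hat x_i=E[x_i(r)\mid r_j,\ j\in N_i]$, and let $\tilde r^i$ be obtained from $r$ by replacing the coordinates outside $N_i$ by independent copies. Then*

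$$\sum_i E|x_i(r)-\hat x_i|\;\le\;\sum_iE|x_i(r)-x_i(\tilde r^i)|\;\le\;\frac{13}{3}\,\frac{n\sigma}{\sqrt k}.\tag{4}$$

We draw some consequences before giving the proof. First, the middle term describes a simple estimate: draw the unknown requirements at random, solve the resulting problem, and read off $x_i$. If $x(r)$ is always integral, this estimate is exactly right at all but an expected fraction $\frac{13}{3}\sigma/\sqrt k$ of the nodes.

Second, the theorem covers systems of many plants and warehouses over time. Take a node for each location and period, with links joining nodes of the same or consecutive periods. A forecast of $k$ periods then gives (4), however many locations there are.

Third, let each node produce $\hat x_i$. Once $r$ is known, make the shipments $y(r)$ and buy or sell the differences $x_i(r)-\hat x_i$ outside. The limits (2) are respected. By Jensen's inequality, the expected production and shipping cost is at most that of the optimal plan. The expected volume of outside trade is bounded by (4).

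**Example 1:**

In the serial model let $n$ be a multiple of $2k$, and divide time into cycles of $2k$ periods. Allow production only in the first period of a cycle, require zero inventory at the end of each cycle, and make the other limits wide. Let the $r_j$ independently equal $\mu\pm\sigma$ with equal probabilities.

The production of a cycle must equal its total requirement, of which $k$ terms are unknown. A sum $S$ of $k$ independent signs has median zero, and
$$E|S|\ge (ES^2)^{3/2}/(ES^4)^{1/2}\ge\sqrt{k/3}.$$
Thus any estimates based on $N_i=\{j:j<i+k\}$ have total expected error at least $n\sigma/\sqrt{12k}$. Only the constant in (4) can be improved.

The proof of theorem 1 requires two lemmas. The first shows that a node which responds to a remote requirement responds at least as strongly all along some path to it.

**Lemma 2**

*In a regular problem $x(r)$ is continuously differentiable. At every $r$, the derivatives $a_{ij}=\partial x_i/\partial r_j$ have the following properties.*

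*(a) $a_{ij}\ge0$ and $\sum_i a_{ij}=1$.*

*(b) If $j\ne i$ and $a_{ij}>0$, there is a path from $j$ to $i$ along whose nodes $l$ the numbers $a_{il}$ strictly increase.*

**Proof:**

Eliminating $x$ by (1) leaves a strongly convex function of $y$, so differentiability follows from the implicit function theorem. With $p_i=c_i'(x_i)$, the optimality condition for $e=(i,j)$ is $h_e'(y_e)=p_j-p_i$. Put $s_i=1/c_i''(x_i)$ and $w_e=1/h_e''(y_e)$. Differentiating (1) gives $H\,dp=dr$, where
$$(H\gamma)_l=s_l\gamma_l+\sum_{e\text{ joining }l\text{ and }u}w_e(\gamma_l-\gamma_u).$$
The matrix $H$ is symmetric and positive definite, and $dx_i=s_i\,dp_i$. Therefore $a_{ij}=s_i\gamma_j$, where $H\gamma$ is the $i$th unit vector.

At a negative minimum of $\gamma$ we would have $(H\gamma)_l<0$, so $\gamma\ge0$. The identity $\sum x_i=\sum r_j$ gives the rest of (a). If $l\ne i$ and $\gamma_l>0$, the equation $(H\gamma)_l=0$ forces $\gamma_u>\gamma_l$ for some neighbor $u$. Repeating this step from $j$, we can stop only at $i$. This proves (b).

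Part (a) implies

$$\sum_i|x_i(r)-x_i(r')|\le\sum_j|r_j-r_j'|.\tag{5}$$

By lemma 1, (5) also holds for feasible $r,r'$ in the original problem.

For a regular problem let $\alpha_i(r)=\max_{j\notin N_i}a_{ij}(r)$, an empty maximum being zero. A path to $i$ from outside $N_i$ has more than $k$ nodes, so (b) gives $k\alpha_i\le\sum_l a_{il}$. Summing and using (a), we obtain

$$\sum_i\alpha_i(r)\le n/k\qquad\text{for every }r.\tag{6}$$

We must convert (6) into a bound on fluctuations. The difficulty is that derivatives at the possible values of a discrete random variable say nothing about the changes between those values. We therefore perturb the variables slightly.

Let $W_1,\dots,W_m$ be independent bounded random variables with mean zero. Let $T_1,\dots,T_m$ be exponential with mean $\Lambda>0$, independent of one another and of $W$. Put
$$Z_j=\operatorname{sign}(W_j)\min(|W_j|,T_j),\qquad \kappa_j(z)=\operatorname{Cov}(Z_j,\,1\{Z_j>z\}).$$
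Two non-decreasing functions of one random variable have non-negative covariance, so $\kappa_j\ge0$. Since $P(T_j<t)\le t/\Lambda$, we have

$$E|W_j-Z_j|\le \frac{EW_j^2}{2\Lambda},\qquad \int\kappa_j(z)\,dz=\operatorname{Var}Z_j\le EW_j^2.\tag{7}$$

Write $Z^{j,z}$ for the vector $Z$ with its $j$th coordinate replaced by $z$.

**Lemma 3**

*Let $f$ have continuous non-negative partial derivatives $f_1,\dots,f_m$, and let $Z'$ be an independent copy of $Z$. Then*

$$E|f(Z)-f(Z')|\le\frac{8\Lambda}{3}\,E\max_jf_j(Z)+\frac{2}{3\Lambda}\sum_jE\int\kappa_j(z)f_j(Z^{j,z})\,dz.$$

**Proof:**

Put $\lambda=1/(4\Lambda)$.

*Step 1: one coordinate.* We omit the subscript $j$ in this step. Let $\xi=1\{T<|W|\}$. Let $q(z)=P(Z>z)$ for $z>0$ and $q(z)=P(Z\le z)$ for $z\le0$. For $z>0$,
$$P(\xi=1,\ Z\in dz)=\Lambda^{-1}e^{-z/\Lambda}P(W>z)\,dz=\Lambda^{-1}q(z)\,dz,$$
and the same conclusion holds for almost all $z<0$. Thus for measurable $\psi\ge0$,

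$$E[\xi\psi(Z)]=\Lambda^{-1}\int\psi(z)q(z)\,dz.\tag{8}$$

Let $\varphi$ be non-decreasing with values in $[0,1]$, and put $U(z)=\operatorname{Cov}(\varphi(Z),1\{Z>z\})$. Then $0\le U\le q$, because $|\varphi(Z)-E\varphi(Z)|\le1$ and the indicator may be replaced by $-1\{Z\le z\}$.

Let $B=\{z:U(z)>\lambda\kappa(z)\}$ and $G(z)=\int_0^z1_B(t)\,dt$. By Fubini's theorem,
$$\int_BU=\operatorname{Cov}(\varphi(Z),G(Z)),\qquad\int_B\kappa=\operatorname{Cov}(Z,G(Z)).$$
Both $G(z)$ and $z-G(z)$ are non-decreasing, so $\operatorname{Var}G(Z)\le\int_B\kappa$. Hence
$$\int_BU\le\Lambda\operatorname{Var}\varphi(Z)+\lambda\operatorname{Var}G(Z)\le\Lambda\operatorname{Var}\varphi(Z)+\lambda\int_B\kappa.$$
That is, $\int(U-\lambda\kappa)^+\le\Lambda\operatorname{Var}\varphi(Z)$. Define
$$b=\xi\,\frac{(U(Z)-\lambda\kappa(Z))^+}{q(Z)},$$
with $0/0=0$. By (8),

$$0\le b\le1,\qquad Eb\le\operatorname{Var}\varphi(Z).\tag{9}$$

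*Step 2: one level of $f$.* Fix $\theta$ and let $I=1\{f(Z)>\theta\}$. Let $\mathcal F_j$ be generated by the pairs $(Z_l,\xi_l)$, $l\le j$. Put $M_j=E[I\mid\mathcal F_j]$ and $d_j=M_j-M_{j-1}$.

Given $\mathcal F_{j-1}$, the variable $M_j$ is a non-decreasing function of $Z_j$ with values in $[0,1]$. Let $U_j$ and $b_j$ be the objects that step 1 associates with this function. By (9), $Eb_j\le Ed_j^2$.

Put $\pi_j=\prod_{l<j}(1-b_l)$, which is $\mathcal F_{j-1}$-measurable. For every $\theta$ and every outcome,

$$\sum_j\pi_jb_j\le1,\qquad 0\le 1-\pi_j\le\sum_{l<j}b_l.\tag{10}$$

Since $E[\sum_{j>l}d_j^2\mid\mathcal F_l]=M_l(1-M_l)\le\frac14$, we get
$$\sum_jE[(1-\pi_j)d_j^2]\le\frac14\sum_lEb_l\le\frac14\operatorname{Var}I.$$
Also $\operatorname{Var}I=\sum_j Ed_j^2$. Therefore

$$\frac34\operatorname{Var}I\le\sum_jE[\pi_jd_j^2]=\sum_jE[\pi_jd_jI].\tag{11}$$

*Step 3: integration over the levels.* The quantities $\pi_j,U_j,b_j$ depend on $\theta$, and we now show this by a superscript. Fix $j$ and condition on all the pairs $(Z_l,\xi_l)$ with $l\ne j$. The function $F(z)=f(Z^{j,z})$ is non-decreasing and continuously differentiable.

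If $\theta$ is not a value of $F$, then $I$ does not depend on $Z_j$, and the conditional expectation of $\pi_jd_jI$ is zero. If $\theta=F(z)$ for exactly one $z$, then $I=1\{Z_j>z\}$, and the conditional expectation is $\pi_j^\theta U_j^\theta(z)$. Only countably many $\theta$ remain. The substitution $\theta=F(z)$ thus gives
$$\int E[\pi_jd_jI]\,d\theta=E\int\pi_j^{F(z)}\,U_j^{F(z)}(z)\,f_j(Z^{j,z})\,dz.$$
Now use $U_j\le\lambda\kappa_j+(U_j-\lambda\kappa_j)^+$. Bounding $\pi_j$ by one in the first term and applying (8) to the second, we find that the right side is at most
$$\lambda E\int\kappa_j(z)f_j(Z^{j,z})\,dz+\Lambda\,E\big[\pi_j^{f(Z)}\,b_j^{f(Z)}\,f_j(Z)\big].$$

The level $f(Z)$ is the same for every $j$. By (10), the second terms therefore sum to at most $\Lambda E\max_jf_j(Z)$. Finally, $\int\operatorname{Var}I\,d\theta=\frac12E|f(Z)-f(Z')|$. Integrating (11) over $\theta$ and multiplying by $8/3$ proves the lemma.

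**Proof of theorem 1:**

The first inequality in (4) is Jensen's, since $\hat x_i=E[x_i(\tilde r^i)\mid r]$.

For the second, note that $r$ and $\tilde r^i$ have the same distribution. They are therefore bounded and almost surely feasible. By lemma 1 and two applications of Fatou's lemma, it suffices to treat a regular problem. We may also assume $\sigma>0$.

Put $W=r-Er$, form $Z$ as above, and let $\rho=Er+Z$. Replacing the pairs $(r_j,\rho_j)$, $j\notin N_i$, by independent copies gives $(\tilde r^i,\tilde\rho^i)$, which is distributed as $(r,\rho)$. By the triangle inequality, (5), and (7),

$$\sum_iE|x_i(r)-x_i(\tilde r^i)|\le\frac{n\sigma^2}{\Lambda}+\sum_iE|x_i(\rho)-x_i(\tilde\rho^i)|.\tag{12}$$

Condition on $\rho_j$, $j\in N_i$, and apply lemma 3 to $x_i$ as a function of the other coordinates. Taking expectations, and adding the non-negative terms with $j\in N_i$, we obtain
$$E|x_i(\rho)-x_i(\tilde\rho^i)|\le\frac{8\Lambda}3E\alpha_i(\rho)+\frac2{3\Lambda}\sum_{j=1}^nE\int\kappa_j(z)\,a_{ij}(Er+Z^{j,z})\,dz.$$
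The points at which the derivatives are evaluated do not depend on $i$. We may therefore sum over $i$ using (6), part (a) of lemma 2, and (7). The right side of (12) is then at most
$$\frac{5n\sigma^2}{3\Lambda}+\frac{8n\Lambda}{3k}.$$
The choice $\Lambda=\sigma\sqrt k$ gives (4).

We turn now to the serial model with arbitrary forecasts. Let $r^i$ be the requirements schedule as forecast in period $i$, so that $r^i_j=r_j$ for $j<i$. The estimate of production in period $i$ is $x_i(r^i)$, which is read from a schedule optimized over all $n$ periods. Put
$$\Delta(i,j)=\sum_{l=i}^j(r^i_l-r_l)\qquad(i\le j).$$
Let $V^+$ be the maximum of $\sum\Delta(i,j)$ over families of disjoint intervals $\{i,\dots,j\}$, the empty family included. Define $V^-$ in the same way from $-\Delta$.

**Theorem 2**

*In the serial model, if $r,r^1,\dots,r^n$ are feasible, then*

$$\sum_i\big(x_i(r^i)-x_i(r)\big)^+\le V^+,\qquad\sum_i\big(x_i(r)-x_i(r^i)\big)^+\le V^-.\tag{13}$$

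*Given any $r$ and forecasts $r^1,\dots,r^n$, and either one of these inequalities, there are limits for which all these schedules are feasible and that inequality is an equality.*

For example, suppose that $|\Delta(i,j)|\le\epsilon(j-i+1)$ for all $i\le j$. This says that each forecast gives the *average* requirement from the present to any later date within $\epsilon$. The absolute error in production, averaged over the periods, is then at most $2\epsilon$.

Theorem 2 also shows that in the serial model the unknown requirements may be replaced by their means, and that independence may be weakened. Let $r$ be almost surely feasible, and let the $r_j-Er_j$ be martingale differences. Take $r^i=E[r\mid r_j,\ j<i+k]$, which is feasible by convexity. We claim that

$$\sum_iE|x_i(r^i)-x_i(r)|\le 8n\sigma/\sqrt k.\tag{14}$$

Indeed, $\Delta(i,j)$ is the sum of $Er_l-r_l$ over the tail $i+k\le l\le j$. Divide time into consecutive blocks of $k$ periods, the last possibly shorter. For a family of disjoint intervals, each block meets at most one tail, and the first block meets none. A block thus contributes to each of $V^+$ and $V^-$ at most twice the largest absolute partial sum of the $r_l-Er_l$ within it. By Doob's inequality this bound has expectation at most $4(\sum\sigma_l^2)^{1/2}$, the sum being over the block. There are at most $n/k$ blocks after the first, so the Cauchy–Schwarz inequality gives (14).

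**Proof of theorem 2:**

By lemma 1 we may prove (13) for a regular problem. The only path from $j>i$ to $i$ passes through $j-1$, so lemma 2 gives

$$a_{ii}\ge a_{i,i+1}\ge\dots\ge a_{in}\ge0.\tag{15}$$

We use the familiar duality between packing intervals and covering them by weights. Let $V_j$ be the maximum defining $V^+$ when the intervals are confined to $\{1,\dots,j\}$, with $V_0=0$. Put $\delta_j=V_j-V_{j-1}\ge0$. Since $V_j\ge V_{i-1}+\Delta(i,j)$, we have $\delta_i+\dots+\delta_j\ge\Delta(i,j)$.

Consequently $z=r+\delta-r^i$ satisfies $z_l\ge0$ for $l<i$ and $z_i+\dots+z_j\ge0$ for $j\ge i$. Summation by parts and (15) give $\sum_la_{il}z_l\ge0$ at every point. Integrating from $r^i$ to $r+\delta$, we obtain $x_i(r^i)\le x_i(r+\delta)$. Also $x_i(r)\le x_i(r+\delta)$. Thus
$$\sum_i\big(x_i(r^i)-x_i(r)\big)^+\le\sum_i\big(x_i(r+\delta)-x_i(r)\big)=\sum_j\delta_j=V^+.$$

To attain equality, extend a maximizing family to a partition of the periods by adding intervals of length one. Treat the parts as the cycles of example 1. For each interval $\{i,\dots,j\}$ of the family we then have $x_i(r^i)-x_i(r)=\Delta(i,j)$, and these terms sum to $V^+$. Reversing signs proves both assertions about $V^-$.

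**Example 2:**

The substitution of means, as in (14), fails on general networks. Take a path of $k$ nodes with zero requirements. Only its first node $v$ can produce, at unit cost. Attach to its last node $k$ further nodes with independent requirements $\pm1$ of mean zero. These can receive shipments and dispose of stock, but cannot send or produce. Shipping and disposal are free, and the other limits are wide.

Then $x_v(r)=\sum_jr_j^+$. Replacing the requirements at distance $k$ from $v$ by their means gives the estimate zero. Its expected error is $k/2=n/4$, so the error per node does not decrease with $k$.

## 4. A Planning Procedure

Estimates made under different information need not fit together into a feasible schedule. In the serial model this can be remedied by a small amount of outside trade. We use the standard device of averaging the perfect-foresight plan over what is not yet known.

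Divide time into blocks of $k$ periods, and let $E_b$ denote expectation given the requirements through the end of block $b$. These requirements are known when the block begins.

(i) At the start of block $b\ge2$, buy $z_b=E_b\,y_t(r)-E_{b-1}\,y_t(r)$ units outside, where $t=(b-1)k$. A negative purchase is a sale.

(ii) In each period $i$ of block $b$, produce $E_b\,x_i(r)$.

**Theorem 3**

*In the serial model, suppose that the requirements are independent and feasible with probability one. Then the procedure respects all production and storage limits and ends with zero inventory. Its expected production and storage cost, excluding outside trade, is at most $E\,g(x(r),y(r))$. Moreover,*

$$\sum_bE|z_b|\le n\sigma/\sqrt k.$$

If outside trade costs at most $L$ per unit, the expected loss relative to perfect foresight is therefore at most $L\sigma/\sqrt k$ per period. In example 1, every procedure that respects the limits and sees only $k$ periods must trade at least $n\sigma/\sqrt{12k}$ units in expectation. The order is thus again best possible.

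**Proof:**

Apply $E_b$ to the equation $y_i=y_{i-1}+x_i-r_i$. By (i) and induction, the inventory at the end of a period $i$ in block $b$ is $E_b\,y_i(r)$. Conditional expectations preserve the limits and the condition $y_n=0$. Jensen's inequality, applied to each $c_i$ and $h_i$, gives the assertion about cost.

We bound $z_b$ by the argument of Efron and Stein [3]. Write $z_b=\sum_lD_l$, where $l$ runs over block $b$ and
$$D_l=E[y_t\mid r_1,\dots,r_l]-E[y_t\mid r_1,\dots,r_{l-1}].$$
Replace $r_l$ by an independent copy $r_l'$. Since $l>t$, (5) shows that $y_t=\sum_{i\le t}(x_i-r_i)$ changes by at most $|r_l-r_l'|$. By independence the same is true of $D_l$. Hence
$$ED_l^2\le\tfrac12E(r_l-r_l')^2=\sigma_l^2.$$
The $D_l$ are orthogonal, so $Ez_b^2$ is at most the sum of the variances in block $b$. There are at most $n/k$ purchases, and the Cauchy–Schwarz inequality completes the proof.

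The customary procedure is different. In every period it fixes past production, replaces the unknown requirements by their means, and solves again. Our last example shows that its error per period need not decrease with $k$ when $n$ is large.

**Example 3:**

Let storage and backlogging be free, let the limits be wide, and let $c_i(x)=(1+i/n)|x|$. Let the requirements be independent and equal to $\pm1$ with equal probabilities. The optimal schedule has $x_1=\sum_jr_j$ and $x_i=0$ for $i>1$. Its expected cost is at most $2\sqrt n$. With outside trade costing 2 per unit, the procedure of theorem 3 has expected total cost at most $2\sqrt n+2n/\sqrt k$.

The customary procedure always finds the current period to be the cheapest one remaining. It therefore responds at once to each newly revealed requirement, producing $r_{i+k-1}$ in period $i$ for $2\le i\le n-k+1$. Both its cost and its total absolute deviation from the optimal schedule are at least $n-k$.
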